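# Limits of Error Equalization Over Incremental Adaptive Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nodes of an incremental least-mean-squares (LMS) ring reach nearly the same mean-square deviation as the step sizes vanish. We determine how far this equalization extends for stable rings with independent data, in the worst case over the ring size, the regressor statistics, and the noise profile. Let $\epsilon$ bound the eigenvalues of $\sum_k\mu_kR_{u,k}$, the step-size-weighted sum of the regressor covariances, and let $\delta\le\epsilon$, $\delta<1$, bound those of each term. If $\epsilon+\delta<2$, the deviations of two nodes differ by at most the factor $[(2-\delta+\epsilon)/(2-\delta-\epsilon)]^2$, and no smaller constant serves for all filter lengths $M$. The worst factor has order $M^2$ if $\epsilon+\delta=2$, and order $K^M$, with $K>1$ given in closed form, if $\epsilon+\delta>2$. For Gaussian regressors with no separate restriction on $\delta$, a bound independent of $M$ exists exactly when $\epsilon<2$, and we find its exponential rate of divergence as $\epsilon\uparrow2$. No such transition occurs for Gaussian regressors with commuting covariances.**

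***Index Terms*—Adaptive networks, energy conservation, equalization, incremental algorithm, mean-square deviation, worst-case analysis.**

## I. Introduction

ADAPTIVE networks estimate a common parameter vector from data scattered over many nodes. In the incremental LMS strategy of Lopes and Sayed [1], one estimate travels around a ring, and each node corrects it with a fresh measurement. The measurements may differ greatly in quality. One attraction of cooperation is that the accuracy available at a node need not reflect the quality of its own sensor.

### A. The Equalization Effect

For small step sizes, it was found in [1] that all nodes attain approximately the same steady-state mean-square deviation (MSD). The simulations there displayed the same behavior at a fairly large step size, and the effect was offered as a reason to dispense with consensus averaging. Later work compared incremental LMS with centralized and diffusion solutions [2], [3], and established equalization to first order in the step size for diffusion and consensus networks [4].

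First-order statements concern a fixed network whose step sizes tend to zero. They do not say how small the steps must be, or whether the answer depends on the number of nodes, the filter length, or the noise profile. Moreover, the closed-form expressions of [1] use only the eigenvalues of the covariance matrices. They are exact when these matrices share an eigenbasis, but cannot register a change of eigenvectors along the ring.

### B. An Example

Suppose node $k$ of an $N$-node ring observes a narrowband signal at frequency $2\pi k/N$. Neighboring nodes then have similar regressors, while the ring as a whole excites all directions equally. Insert one additional, noisy node.

If the total adaptation per cycle is moderate, a fixed fraction of the error injected by that node survives a trip around the ring, and all nodes have comparable MSDs. Past a threshold, the ring removes errors in one particular direction almost completely, even though every single update is tiny. Noise injected in that direction then affects some nodes exponentially more than others. We shall see that this ring is extremal on both sides of the threshold.

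### C. Contributions

Call the ratio of the largest to the smallest MSD the *spread* of the ring. For stable rings with independent data, and with $\epsilon$ and $\delta$ as in the abstract, we obtain three results:

1) For general regressors and $\delta<1$, the worst spread undergoes a transition at $\epsilon+\delta=2$. We find the best constant below the transition, and the exact order in $M$ at and above it (Theorem 1).
2) For Gaussian regressors, the spread is uniformly bounded if and only if $\epsilon<2$, which is also the stability condition of centralized steepest descent. We find the sharp constants as $\delta\to0$, and the rate of divergence as $\epsilon\uparrow2$ when $\delta$ is unrestricted (Theorem 2).
3) If $\epsilon>2$, noise variances that differ by a factor $\tau$ can produce a spread of order $\tau/\ln\tau$, with Gaussian data and arbitrarily small $\delta$ (Corollary 1).

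To our knowledge, no sharp bound on the spread was previously available. The origins of the tools are discussed in Section V.

### D. Notation and Paper Organization

Random quantities are written in boldface, $^*$ is the conjugate transpose, and $\mathrm i=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean or spectral, and inequalities between Hermitian matrices refer to the semidefinite order. We write $X\asymp Y$ if $X/Y$ lies between positive constants that depend only on $\epsilon$ and $\delta$. All results hold for both real and complex data.

Section II formulates the problem, and Section III derives the bounds and the matching examples. Section IV gives numerical values, and Section V discusses related work. The appendices treat Gaussian data with unrestricted $\delta$.

## II. Estimation Problem and the Spread of the Ring

### A. Data Model and Assumptions

At time $i$, node $k$ observes a $1\times M$ regressor $\boldsymbol u_{k,i}$ and a scalar $\boldsymbol d_k(i)=\boldsymbol u_{k,i}w^o+\boldsymbol v_k(i)$. With step sizes $\mu_k>0$, the algorithm of [1] is

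$$\boldsymbol\psi_k^{(i)}=\boldsymbol\psi_{k-1}^{(i)}+\mu_k\boldsymbol u_{k,i}^*\big(\boldsymbol d_k(i)-\boldsymbol u_{k,i}\boldsymbol\psi_{k-1}^{(i)}\big),\qquad \boldsymbol\psi_0^{(i)}=\boldsymbol\psi_N^{(i-1)}. \tag{1}$$

We assume the following:

A1) All regressors and noise samples are zero-mean and mutually independent. Their distributions may depend on $k$ but not on $i$.

A2) The regressors have finite fourth moments and covariances $R_{u,k}>0$. The noise variances $\sigma_{v,k}^2$ are positive and finite.

A3) The ring is mean-square stable, i.e., the map $\mathcal T$ defined below has spectral radius less than one.

### B. Variance Relation

Put $A_k=\mu_kR_{u,k}$ and define, on Hermitian matrices,

$$\mathcal F_k(P)=E\,(I-\mu_k\boldsymbol u_k^*\boldsymbol u_k)P(I-\mu_k\boldsymbol u_k^*\boldsymbol u_k),\qquad \mathcal T=\mathcal F_N\cdots\mathcal F_1 .$$

Each $\mathcal F_k$ preserves the semidefinite order and is self-adjoint for the trace inner product. The steady-state covariances $P_k$ of $w^o-\boldsymbol\psi_k^{(i)}$ satisfy

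$$P_k=\mathcal F_k(P_{k-1})+\mu_k^2\sigma_{v,k}^2R_{u,k},\qquad P_0=P_N. \tag{2}$$

Separating $\mu_k\boldsymbol u_k^*\boldsymbol u_k$ into its mean and its fluctuation gives, for $P\ge0$,

$$\mathcal F_k(P)\ge(I-A_k)P(I-A_k). \tag{3}$$

For Gaussian regressors, the difference between the two sides is $(\gamma-1)A_kPA_k+A_k\mathrm{Tr}(A_kP)$, where $\gamma=1$ for circular complex data and $\gamma=2$ for real data [1, eq. (48)]. Since $A_k^{1/2}PA_k^{1/2}\le\mathrm{Tr}(A_kP)I$, we then have

$$\mathcal F_k(P)\ge(I-A_k)P(I-A_k)+\gamma A_kPA_k, \tag{4}$$

with equality if $A_k$ has rank one.

### C. Gains and Spread

The MSD of the estimate leaving node $k$ is $\eta_k=\mathrm{Tr}\,P_k$, and the spread is $\Delta=\max_k\eta_k/\min_k\eta_k$. We bound the *loop gain* by $\epsilon$ and the *node gains* by $\delta$:

$$\sum_{k=1}^NA_k\le\epsilon I,\qquad A_k\le\delta I,\qquad 0<\delta\le\epsilon. \tag{5}$$

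Let $\Delta_M(\epsilon,\delta)$ be the supremum of $\Delta$ over all rings, of any size, with filter length $M$ that satisfy A1)–A3) and (5). Let $\Delta_M^G(\epsilon,\delta)$ be the same supremum for Gaussian regressors, and put $\Delta^G(\epsilon)=\sup_M\Delta_M^G(\epsilon,\epsilon)$.

To compare two nodes, relabel the arc leading from one to the other as $0,1,\dots,n$. Define

$$\Sigma_n=I,\qquad\Sigma_{k-1}=\mathcal F_k(\Sigma_k),\qquad\Phi=(I-A_n)\cdots(I-A_1).$$

Dropping the noise terms in (2) gives $\eta_n\ge\mathrm{Tr}(\Sigma_0P_0)$, while (3) gives $\Sigma_0\ge\Phi^*\Phi$. Therefore

$$\frac{\eta_0}{\eta_n}\le\frac1{\lambda_{\min}(\Sigma_0)}\le\|\Phi^{-1}\|^2, \tag{6}$$

where the last expression is finite if $\delta<1$.

## III. Performance Analysis

The main results of this section are Theorems 1 and 2, which are stated after their derivations. We first bound $\|\Phi^{-1}\|$ and then construct rings that attain the bounds. Until Section III-F, we assume $\delta<1$.

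### A. Energy Relation

Introduce $C_k=A_k(2I-A_k)^{-1}$. Since $C_k\le A_k/(2-\delta)$,

$$\sum_kC_k\le bI,\qquad C_k\le cI,\qquad b\triangleq\frac{\epsilon}{2-\delta},\qquad c\triangleq\frac{\delta}{2-\delta}<1 .$$

For complex $z$, define

$$\Theta_k(z)=(zI+C_k)(zI-C_k)^{-1},\qquad\Psi(z)=\Theta_1(z)\cdots\Theta_n(z).$$

Then $\Psi(1)=\Phi^{-1}$, and $\Psi(z)$ is unitary when $\mathrm{Re}\,z=0$.

Fix a point $z$ with $\mathrm{Re}\,z>0$ that is not a pole. Starting from any vector $x_n$, put $x_{k-1}=\Theta_k(z)x_k$ and $\bar x_k=x_{k-1}+x_k$. Then $z(x_{k-1}-x_k)=C_k\bar x_k$. Taking the inner product with $\bar x_k$ and summing over $k$ gives the energy balance

$$\|x_0\|^2-\|x_n\|^2=\frac{\mathrm{Re}\,z}{|z|^2}\sum_k\bar x_k^*C_k\bar x_k .$$

By the Cauchy–Schwarz inequality,

$$|z|^2\|x_0-x_n\|^2=\Big\|\sum_kC_k\bar x_k\Big\|^2\le b\sum_k\bar x_k^*C_k\bar x_k .$$

Combining the two relations, we obtain

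$$\boxed{(\mathrm{Re}\,z)\,\|x_0-x_n\|^2\le b\big(\|x_0\|^2-\|x_n\|^2\big).} \tag{7}$$

Using $\|x_0-x_n\|\ge\|x_0\|-\|x_n\|$ in (7) yields

$$\|\Psi(z)\|\le\frac{\mathrm{Re}\,z+b}{\mathrm{Re}\,z-b}\qquad(\mathrm{Re}\,z>b). \tag{8}$$

Replacing $\mathrm{Re}\,z$ by $b$ in (7) and expanding the square yields

$$\mathrm{Re}\,x^*\Psi(z)x\ge\|x\|^2\qquad(\mathrm{Re}\,z\ge b). \tag{9}$$

If $\epsilon+\delta<2$, then $b<1$, and (6) and (8) give

$$\Delta\le\Big(\frac{1+b}{1-b}\Big)^2=\Big(\frac{2-\delta+\epsilon}{2-\delta-\epsilon}\Big)^2. \tag{10}$$

### B. Continuation Beyond the Threshold

When $b\ge1$, the point $z=1$ lies outside the range of (8). We reach it through the maximum principle.

Choose $B\ge b$ with $B>1$. List the eigenvalues of $C_1,\dots,C_n$, with multiplicity, as $\{c_\ell\}$. They satisfy $0<c_\ell\le c$ and $\sum_\ell c_\ell\le Mb$. For a complex unit vector $x$, put $\phi(z)=x^*\Psi(z)x$ and

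$$\chi(z)=\frac{\phi(z)}{\overline{\phi(2B-\bar z)}}\ \prod_\ell\frac{\sin\frac{\pi(z-c_\ell)}{2B}}{\sin\frac{\pi(z+c_\ell)}{2B}} .$$

Consider the strip $0\le\mathrm{Re}\,z\le B$. There, $|\phi(2B-\bar z)|\ge1$ by (9). The sines in the numerator cancel the poles of $\phi$, and those in the denominator do not vanish. Also, $|\chi|\to1$ as $|\mathrm{Im}\,z|\to\infty$. Thus $\chi$ is analytic and bounded on the strip.

Each sine ratio has modulus one on both boundary lines. On the left line, $|\phi(z)|\le1$, and on the right line, $2B-\bar z=z$. Hence $|\chi|\le1$ on the boundary, and the maximum principle for bounded functions on a strip gives $|\chi(1)|\le1$. Applying (8) at $2B-1$, we find

$$|\phi(1)|\le\frac{3B-1}{B-1}\exp\sum_\ell G_B(c_\ell),$$

where

$$G_B(y)\triangleq\ln\frac{\sin\frac{\pi(1+y)}{2B}}{\sin\frac{\pi(1-y)}{2B}}=2\,\mathrm{artanh}\Big(\cot\frac\pi{2B}\,\tan\frac{\pi y}{2B}\Big).$$

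The second form shows that $G_B$ is convex on $[0,1)$, with $G_B(0)=0$. Consequently, $\sum_\ell G_B(c_\ell)\le(Mb/c)G_B(c)$. The norm of a matrix $X$ is at most $2\max_{\|x\|=1}|x^*Xx|$, so (6) leads to

$$\boxed{\Delta\le4\Big(\frac{3B-1}{B-1}\Big)^2\exp\Big(\frac{2\epsilon M}{\delta}\,G_B(c)\Big).} \tag{11}$$

If $b=1$, take $B=1+1/M$. Then $G_B(c)=O(1/M)$, and $\Delta=O(M^2)$. If $b>1$, take $B=b$. The exponential in (11) then equals $K^M$, where

$$K\triangleq\left[\frac{\sin(\pi/\epsilon)}{\sin(\pi(1-\delta)/\epsilon)}\right]^{2\epsilon/\delta}>1. \tag{12}$$

### C. From Chains to Rings

The examples are easiest to describe with rank-one data. A *chain* is a list of vectors $f_1,\dots,f_N$ with $\|f_k\|<1$. Its $k$th node has unit step size and regressor $\boldsymbol\alpha_kf_k^*$, so that $A_k=f_kf_k^*$.

In a *sign chain*, $\boldsymbol\alpha_k=\pm1$ with equal probability, and (3) is an equality. In a *Gaussian chain*, $\boldsymbol\alpha_k$ is standard Gaussian, and (4) is an equality. For a chain, $\Phi$ denotes the product over all its nodes.

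*Lemma 1:* Suppose a chain satisfies (5) and its map $\mathcal T$ has spectral radius less than one. For every unit vector $x$,

$$\Delta_M(\epsilon,\delta)\ge1+\Big[\sum_{\ell\ge1}\mathrm{Tr}\,\mathcal T^\ell(xx^*)\Big]^{-1}. \tag{13}$$

For a Gaussian chain, the same bound holds for $\Delta_M^G(\epsilon,\delta)$.

*Proof:* Let $\xi>0$, and let the $\boldsymbol z_k$ be independent standard Gaussian row vectors. Give node $k$ the regressor $\boldsymbol\alpha_kf_k^*+\xi\boldsymbol z_k$ and noise variance $\xi$. Close the ring with one more node, having regressor $\xi(\boldsymbol\alpha_{N+1}x^*+\xi\boldsymbol z_{N+1})$ and noise variance $\xi^{-2}$. Use the step size $1-\xi$ everywhere.

The covariances change by $O(\xi^2)$, so A1)–A3) and (5) hold for small $\xi$. As $\xi\to0$, the update (2) at the added node tends to $P\mapsto P+xx^*$, and the other noise terms vanish. The steady state of a stable recursion is continuous in its coefficients. Hence the covariances entering and leaving the added node tend to $\sum_{\ell\ge1}\mathcal T^\ell(xx^*)$ and $\sum_{\ell\ge0}\mathcal T^\ell(xx^*)$. Their traces give (13). ∎

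A sign chain whose vectors span the space has $\|\Phi\|<1$, because a vector whose norm is preserved must be orthogonal to every $f_k$. If, moreover, $\Phi x=rx$ with $0<r<1$, the right side of (13) equals $r^{-2}$.

### D. Harmonic Chains

Index the coordinates by residues $j$ modulo $N$, put $\theta_j=2\pi j/N$, and choose weights $g_j=g_{-j}\ge0$. Coordinates of zero weight are deleted. Define

$$[f_k]_j=\sqrt{g_j/N}\;e^{\mathrm ik\theta_j},\qquad\text{so that}\qquad\sum_{k=1}^NA_k=\mathrm{diag}\{g_j\},\quad\|f_k\|^2=\frac1N\sum_jg_j .$$

Vectors with conjugate entries at $\pm j$ form a real inner-product space of the same dimension. It contains all the vectors used below, so the construction also covers real data.

For $0<t<1$, put $x_k=\sum_{\ell\ge k}t^\ell f_{\ell+1}$. Then $x_{k-1}-x_k=t^{k-1}f_k$ and $x_N=t^Nx_0$. In terms of the Poisson kernel $\kappa_t(\theta)=(1-t^2)/|1-te^{\mathrm i\theta}|^2$,

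$$f_k^*x_{k-1}=\frac{t^{k-1}}N\sum_j\frac{g_j}{1-te^{\mathrm i\theta_j}}=\frac{t^{k-1}}{2N}\sum_jg_j\big(1+\kappa_t(\theta_j)\big).$$

It follows that $x_k=(I-A_k)x_{k-1}$, and hence $\Phi x_0=t^Nx_0$, whenever

$$\frac1N\sum_jg_j\big(1+\kappa_t(\theta_j)\big)=2. \tag{14}$$

For $3\le2m+1\le N$, let $H$ be the sum of $\kappa_t(\theta_j)/N$ over the band $|j|\le m$, and let $J$ be the sum over the remaining residues. Then

$$H+J=\frac{1+t^N}{1-t^N},\qquad0\le J\le\frac2\pi\arctan\Big(\frac{1-t}{1+t}\cot\frac{\pi m}N\Big). \tag{15}$$

The identity follows from $\kappa_t(\theta)=\sum_\ell t^{|\ell|}e^{\mathrm i\ell\theta}$. The upper bound equals $\pi^{-1}\int_{\theta_m}^\pi\kappa_t$, and it holds because $\kappa_t$ decreases on $[0,\pi]$.

Now take $M=2m+1$, with $g_j=g$ on the band and zero elsewhere. Condition (14) becomes $g=2/(H+M/N)$. With $N=\lceil\epsilon M/\delta\rceil$, the bounds (5) hold as soon as

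$$H+M/N\ge2/\epsilon. \tag{16}$$

The sign chain then gives $\Delta_M(\epsilon,\delta)\ge t^{-2N}$. To cover even filter lengths, append one coordinate and $N$ nodes of gain $\epsilon/N$ directed along it. This preserves (5), stability, and the eigenvector.

*Below the threshold:* Fix $r$ with $(1-b)/(1+b)<r<1$, and let $t=r^{1/N}$. As $M\to\infty$, (15) gives $J\to0$. The left side of (16) tends to $(1+r)/(1-r)+\delta/\epsilon$, which exceeds $2/\epsilon$. Hence $\Delta_M\ge r^{-2}$ for large $M$, and (10) is sharp.

*Above the threshold:* By (15), $H\ge\omega(t,\pi m/N)$, where

$$\omega(t,\varphi)=\frac2\pi\arctan\Big(\frac{1+t}{1-t}\tan\varphi\Big).$$

Let $t_*=\sin(\pi(1-\delta)/\epsilon)/\sin(\pi/\epsilon)\in(0,1)$. The sum-to-product identities give

$$\frac{1+t_*}{1-t_*}=\frac{\tan\frac{\pi(2-\delta)}{2\epsilon}}{\tan\frac{\pi\delta}{2\epsilon}},\qquad\text{so}\qquad\omega\Big(t_*,\frac{\pi\delta}{2\epsilon}\Big)=\frac{2-\delta}\epsilon .$$

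Near this point, $\omega$ is smooth and $\partial\omega/\partial t>0$. Both $M/N$ and $2m/N$ equal $\delta/\epsilon+O(1/M)$. Thus (16) holds for some $t=t_*+O(1/M)$, for which $t^{-2N}\asymp K^M$.

### E. The Critical Case

Let $\epsilon=2-\delta$, $\varrho=1-\delta$, and $N=M$. Choose a sign chain $F=[f_1,\dots,f_M]$ with Gram matrix $[F^*F]_{k\ell}=\delta\varrho^{|k-\ell|}$. The symbol of this Toeplitz matrix is $\delta\kappa_\varrho$, so its eigenvalues lie in $[\delta^2/\epsilon,\epsilon]$. In particular, (5) holds.

Let $Z$ be the lower shift matrix. The strictly lower triangular part of $F^*F$ is $L=\delta\varrho Z(I-\varrho Z)^{-1}$, and $\|L\|\le\varrho$. For $x_k=(I-A_k)x_{k-1}$, collect the numbers $e_k=f_k^*x_{k-1}$ in a vector $e$. Since $x_k=x_0-\sum_{\ell\le k}f_\ell e_\ell$,

$$F^*x_0=(I+L)e,\qquad F^*\Phi x_0=(\varrho I-L^*)e=\varrho(I-\varrho Z^*)^{-1}(I-Z^*)e .$$

The first relation shows that $e$ can be prescribed freely and that $\|x_0\|\asymp\|e\|$. The balance $\|x_0\|^2-\|\Phi x_0\|^2=(2-\delta)\|e\|^2$ then bounds $\|\Phi\|$ away from one, uniformly in $M$.

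For $e_k=\sin(\pi k/(M+1))$, the second relation gives $\|\Phi x_0\|=O(\|x_0\|/M)$. With $x=x_0/\|x_0\|$, the sum in (13) is therefore $O(M^{-2})$. This completes the proof of our first result.

*Theorem 1:* Consider the incremental strategy (1) under A1)–A3) and (5), with $\delta<1$.

1) If $\epsilon+\delta<2$, then
$$\Delta_M(\epsilon,\delta)\le\Big(\frac{2-\delta+\epsilon}{2-\delta-\epsilon}\Big)^2$$
for every $M$, with equality in the limit $M\to\infty$.
2) If $\epsilon+\delta=2$, then $\Delta_M(\epsilon,\delta)\asymp M^2$.
3) If $\epsilon+\delta>2$, then $\Delta_M(\epsilon,\delta)\asymp K^M$, with $K$ given by (12).

In particular, $\Delta\le1+2\epsilon+O(\epsilon^2)$ for small loop gains. The equalization found in [1] therefore holds uniformly in $N$, $M$, and the noise profile, without Gaussian data or a common eigenbasis.

### F. Gaussian Data

Suppose first that the covariances commute. All $\Sigma_k$ are then diagonal in a common eigenbasis. Relation (4) and the inequality $1-2a+2a^2\ge e^{-2a}$, valid for $a\ge0$, give $\Sigma_0\ge e^{-2\epsilon}I$. Hence $\Delta\le e^{2\epsilon}$ at every loop gain.

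For noncommuting covariances, return to the harmonic chain with $g_j=g$ on the band, now with Gaussian data. Fix $M=2m+1$ and $s>0$, put $t=e^{-s/N}$, and let $N\to\infty$. Then $H$ tends to

$$H_\infty=\sum_{|j|\le m}\frac{2s}{s^2+4\pi^2j^2}\ \ge\ \coth\frac s2-\frac2\pi\arctan\frac s{2\pi m}, \tag{17}$$

where the inequality comes from (15). The loop gain $g$ tends to $g_\infty=2/H_\infty$, and the node gains are $O(1/N)$.

Let $\Omega=\mathrm{diag}\{2\pi j\}$, and let $\mathbf 1$ be the all-ones vector. Since $f_k=e^{\mathrm ik\Omega/N}f_0$ and $e^{\mathrm i\Omega}=I$,

$$\Phi=\Big[\Big(I-\frac gN\mathbf 1\mathbf 1^*\Big)e^{-\mathrm i\Omega/N}\Big]^N\longrightarrow\ \Phi_\infty=\exp(-\mathrm i\Omega-g_\infty\mathbf 1\mathbf 1^*). \tag{18}$$

We have $\|\Phi_\infty\|<1$. Indeed, if a solution of $\dot y=-(\mathrm i\Omega+g_\infty\mathbf 1\mathbf 1^*)y$ keeps its norm on $[0,1]$, then $\mathbf 1^*y$ vanishes there. The trigonometric polynomial with coefficient vector $y(0)$ then vanishes identically, so $y(0)=0$.

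The last term of (4) is $O(N^{-2})$ at each node, so $\mathcal T$ tends to the stable map $P\mapsto\Phi_\infty P\Phi_\infty^*$. The normalized vectors $x_0$ tend to a unit vector $x$ with $\Phi_\infty x=e^{-s}x$. By Lemma 1, for every $\delta>0$,

$$H_\infty>2/\epsilon\quad\Longrightarrow\quad\Delta_M^G(\epsilon,\delta)\ge e^{2s}. \tag{19}$$

If $\epsilon<2$, then (17) admits every $s$ with $e^s<(2+\epsilon)/(2-\epsilon)$ once $m$ is large. If $\epsilon>2$, it admits $s=2\pi m\cot(\pi/\epsilon)$. Even filter lengths are handled as before. These lower bounds match (10) and the exponent in (11) as $\delta\to0$, because $\ln K\to2\pi\cot(\pi/\epsilon)$.

For large node gains, the last term of (4) is no longer negligible. Appendices A and B determine its effect. Together, the arguments give the following statement.

*Theorem 2:* Consider (1) under A1)–A3) and (5), with Gaussian regressors.

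1) If the covariances commute, then $\Delta\le e^{2\epsilon}$.
2) If $\epsilon<2$, then $\sup_M\Delta_M^G(\epsilon,\delta)\to[(2+\epsilon)/(2-\epsilon)]^2$ as $\delta\to0$.
3) If $\epsilon>2$, then $\Delta_M^G(\epsilon,\delta)\ge\exp\{2\pi(M-1)\cot(\pi/\epsilon)\}$ for every odd $M$ and every $\delta$. Moreover, $M^{-1}\ln\Delta_M^G(\epsilon,\delta)\to2\pi\cot(\pi/\epsilon)$ as $M\to\infty$ and $\delta\to0$.
4) $\Delta^G(\epsilon)$ is finite if and only if $\epsilon<2$. As $\epsilon\uparrow2$,
$$\boxed{\ln\Delta^G(\epsilon)=\frac{2\ln(1+1/\gamma)}{2-\epsilon}+O\Big(\ln\frac1{2-\epsilon}\Big).}$$

### G. Bounded Noise Profiles

Lemma 1 uses one extremely noisy node. We now let the noise variances differ only by a prescribed factor $\tau\ge2$.

Let $2<\epsilon'<\epsilon$ and $\epsilon_0=\epsilon-\epsilon'$. Take the Gaussian chain of Section III-F for the loop gain $\epsilon'$, with $M=O(\ln\tau)$ large enough that $e^{-2s}\le1/\tau$. Append $N$ nodes with $A_k=(\epsilon_0/N)xx^*$. Assign noise variance $2$ to the first $N$ nodes and $2\tau$ to the others.

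Note that $\mathcal F_k(I)+2A_k=I+O(N^{-2})$. In the limit $N\to\infty$, both halves of the ring therefore preserve the form $P=I+qxx^*$. The first half multiplies $q$ by $e^{-2s}$. The second replaces $q$ by $e^{-2\epsilon_0}q+(1-e^{-2\epsilon_0})(\tau-1)$.

The limiting recursion is stable because $\|\Phi_\infty\|<1$. Its steady state at the end of the second half satisfies

$$(1-e^{-2\epsilon_0})(\tau-1)\le q\le\tau-1 .$$

The MSD is $M+q$ there, and $M+e^{-2s}q\le M+1$ at the end of the first half. Take $N$ large, and perturb the regressors and the step size as in Lemma 1 to meet A2). We obtain the following.

*Corollary 1:* Let $\epsilon>2$, $0<\delta\le\epsilon$, and $\tau\ge2$. There is a Gaussian ring satisfying A1)–A3) and (5), with a common step size, $M=O(\ln\tau)$, and noise variances within a factor $\tau$, whose spread is at least a constant times $\tau/\ln\tau$. The constants depend only on $\epsilon$.

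The small-step MSD of an isolated LMS filter is approximately $\mu M\sigma_v^2/2$ [4], which corresponds to a spread of $\tau$ without cooperation. Above the threshold, cooperation may thus reduce the spread by no more than a logarithmic factor.

## IV. Numerical Illustration

The table evaluates Theorem 2 for small node gains. Its entries come from the closed-form expressions, not from simulations.

| Loop gain $\epsilon$ | Bound for commuting covariances | Worst spread for general covariances |
|---|---|---|
| 0.5 | 4.3 dB | 4.4 dB |
| 1.0 | 8.7 dB | 9.5 dB |
| 1.5 | 13.0 dB | 16.9 dB |
| 1.9 | 16.5 dB | 31.8 dB |
| 3.0 | 26.1 dB | above 157 dB already for $M=11$ |

A common eigenbasis makes little difference to the worst case at low loop gain, but it hides the transition completely.

For a finite example, take $N=20$ and $\mu=0.03$, as in [1], and suppose $R_{u,k}\le I$. Then (10) limits the spread of any stable ring with independent data to 5.5 dB, whatever its noise profile.

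## V. Remarks and Future Work

Products such as $\Phi$ also arise in the Kaczmarz and successive over-relaxation methods [5], [6], and harmonic frames serve as slowly converging examples in [7]. That literature studies the slowest mode of the product, whereas the spread is governed by its most strongly attenuated direction. Steady-state disagreement in gradient tracking, where a combination matrix plays the central role, is studied in [8].

Several of our tools have earlier sources. The function $\Psi$ is a Blaschke–Potapov product [9], and its energy balance is classical. At $z=1$, the telescoping and Cauchy–Schwarz argument is a counterpart of the one behind the quantum union bound for projections [10], [11]. The sharpness of (10) was suggested by Herrero's approximation of normal operators by nilpotent ones [12]. The generator in (18) is the picket-fence model of open quantum systems, in which one rapidly decaying mode is known to emerge at a critical coupling [13]. What we add is the extremality of this mechanism among all rings, the critical order $M^2$, and the Gaussian law for unrestricted node gains.

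The results are worst-case statements. The examples use nearly rank-one covariances, and those of Appendix B require very long filters. We have not determined the exact Gaussian constant at a fixed positive $\delta$, and the analysis does not cover temporally dependent regressors.

## Appendix A
## Upper Bound for Gaussian Data

Let $\epsilon<2$ and $p=\lceil2/(2-\epsilon)\rceil+1$, so that $2-\epsilon\ge2/p+2/p^2$. We prove

$$\Delta^G(\epsilon)\le9e^2p^6(1+1/\gamma)^{p-1}. \tag{20}$$

Put $\gamma'=\gamma(p-1)/(p+1)$ and define

$$\nu_\ell=\binom{p-1}{\ell}\frac{\gamma'^{\,\ell}}{(1+\gamma')^{p-1}},\qquad h(s)=\frac1{18p^4}\sum_{\ell=0}^{p-1}\nu_\ell\max\Big\{\frac{2\ell}p-s,\,0\Big\}.$$

The function $h$ is convex and nonincreasing, and $h(s)\le1/(9p^4)$ for $s\ge0$. For $0\le s\le\epsilon$ and $s'=s+2/p^2$, it satisfies

$$\gamma\,\frac{2-s'}{s'}\,h(s-2/p)\ge h(s). \tag{21}$$

To verify this, compare term $\ell$ on the right with term $\ell-1$ on the left. A nonzero term on the right has $s<2\ell/p$ and $1\le\ell\le p-1$. Hence

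$$\gamma\frac{2-s'}{s'}\ge\gamma\frac{p-\ell-1/p}{\ell+1/p}\ge\gamma'\frac{p-\ell}\ell=\frac{\nu_\ell}{\nu_{\ell-1}},$$

which proves (21).

On the arc of Section II-C, let $S_k=A_{k+1}+\cdots+A_n$. We show by backward induction on $k$ that

$$x^*\Sigma_kx\ge h(x^*S_kx)\qquad\text{for every unit vector }x. \tag{22}$$

The case $k=n$ is immediate. For $k<n$, put $s=x^*S_kx$, $x_k=x$, and $x_j=(I-A_j)x_{j-1}$ for $j>k$. Define

$$y_j=x_{j-1}^*A_jx_{j-1},\qquad a_j=\frac{\|A_jx_{j-1}\|^2}{y_j},\qquad Y=\sum_{j>k}y_j,\qquad r=\|x_n\|,$$

omitting indices with $y_j=0$.

By Cauchy–Schwarz, the unit vector $f$ along $A_jx_{j-1}$ satisfies $f^*A_jf\ge a_j$. Thus $f^*S_jf\le\epsilon-a_j$. In other words, a large update leaves little gain with which later nodes can remove its fluctuation. Iterating (4) and using the induction hypothesis gives

$$x^*\Sigma_kx\ge r^2+\gamma\sum_{j>k}y_j\,a_j\,h(\epsilon-a_j). \tag{23}$$

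If $r\ge1/(3p^2)$, then (22) follows at once. Suppose that $r<1/(3p^2)$. Telescoping $\|x_j\|^2$ and $x^*x_j$ gives

$$\sum_j(2-a_j)y_j=1-r^2,\qquad1-r\le\Big|\sum_jx^*A_jx_{j-1}\Big|\le\sqrt{sY}.$$

Therefore $(1-r^2)/Y\le s(1+r)/(1-r)\le s'$. It follows that $Y\ge(1-r^2)/s'$, and that the mean of the $a_j$ with weights $y_j/Y$ is at least $2-s'$.

The function $a\mapsto a\,h(\epsilon-a)$ is convex and nondecreasing for $a\ge0$, being a product of nonnegative functions with these properties. Also, $\epsilon-2+s'\le s-2/p$. Jensen's inequality in (23), followed by (21), yields

$$x^*\Sigma_kx\ge r^2+(1-r^2)\,\gamma\frac{2-s'}{s'}h(s-2/p)\ge r^2+(1-r^2)h(s)\ge h(s).$$

This proves (22). Hence $\lambda_{\min}(\Sigma_0)\ge h(\epsilon)\ge\nu_{p-1}/(9p^6)$. Finally,

$$\nu_{p-1}^{-1}\le(1+1/\gamma)^{p-1}\Big(\frac{p+1}{p-1}\Big)^{p-1}\le e^2(1+1/\gamma)^{p-1},$$

and (6) gives (20).

## Appendix B
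## Matching Gaussian Construction

The construction is recursive. A harmonic chain removes the mean error almost entirely, and copies of the preceding construction attenuate the fluctuation that it leaves behind.

Fix an integer $p\ge2$ and put $\epsilon_p=2-2/p$. For $0\le\ell\le p-1$, say that a Gaussian chain with a marked unit vector $x$ has *level* $\ell$ if

$$\|f_k\|^2<\frac2{1+\gamma}\ \text{ for all }k,\qquad\sum_kA_k\le\epsilon_pI-\Big(\epsilon_p-\frac{2\ell}p\Big)xx^*. \tag{24}$$

Its maps do not increase the trace of any $P\ge0$, since

$$\mathrm{Tr}\,\mathcal F_k(P)=\mathrm{Tr}\,P-\big(2-(1+\gamma)\|f_k\|^2\big)f_k^*Pf_k. \tag{25}$$

Let $q_\ell$ be the infimum of $\mathrm{Tr}\,\mathcal T(xx^*)$ over chains of level $\ell$ in all dimensions. The empty chain shows that $q_\ell\le1$. We claim that

$$q_\ell\le\frac{\gamma(p-\ell)}\ell\,q_{\ell-1}\qquad\text{whenever }\gamma(p-\ell)<\ell\le p-1. \tag{26}$$

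*First stage:* Put $s=2\ell/p$, so that $2-s<2/(1+\gamma)$. Fix a small $r>0$, and let $t=r^{1/N}$ and $m=\lfloor\sqrt N\rfloor$. Take the harmonic chain with weight $s$ on the band $|j|\le m$ and weight $g$ on all other residues, where $g$ solves (14).

As $N\to\infty$, (15) gives $J\to0$. Both $g$ and the node gain $a=\|f_k\|^2$ then tend to $2-s(1+r)/(1-r)$. Thus both lie in $(0,2-s)$ for large $N$.

Rescale the trajectory $x_k$ of Section III-D so that $x=x_0$ is a unit vector, and let $\Pi$ be the projection onto the band. The squared moduli of the entries of $x$ are proportional to $g_j\kappa_t(\theta_j)$, so $\|x-\Pi x\|\to0$. With $y_k=|f_k^*x_{k-1}|^2$, equality in (4) shows that this stage maps $xx^*$ to $r^2xx^*+Q$, where

$$Q=\gamma\sum_ky_k\,\mathcal F_N\cdots\mathcal F_{k+1}(A_k).$$

Since $(2-a)\sum_ky_k=1-r^2$, relation (25) gives

$$\mathrm{Tr}\,Q\le\frac{\gamma a}{2-a}\le\frac{\gamma(2-s)}s .$$

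Almost none of $Q$ lies in the band. To see this, put $W_N=\Pi$ and $W_{k-1}=\mathcal F_k(W_k)$. Summing (25) gives

$$\sum_kf_k^*W_kf_k\le\frac{2m+1}{2-(1+\gamma)(2-s)} .$$

The $y_k$ are proportional to $t^{2k}$ and sum to at most one, so $y_k\le1/(Nr^2)$. Hence $\mathrm{Tr}(\Pi Q)=\gamma\sum_ky_kf_k^*W_kf_k=O(m/N)\to0$.

*Second stage:* Take a chain of level $\ell-1$ whose output trace, starting from its marked vector, is $q$. Choose an orthonormal basis of the complement of the band. For each basis vector, append a copy of this chain with that vector as its marked vector. Use new coordinates for the rest of each copy, so that the copies act on mutually orthogonal subspaces.

By (24), each copy leaves an unused gain of $\epsilon_p-2(\ell-1)/p=2-s\ge g$ along its marked vector. The combined chain therefore has level $\ell$, with marked vector $\Pi x/\|\Pi x\|$.

The weighting matrix $\Sigma_0$ of the second stage is block diagonal, and its compression to the space of the first stage is $\Pi+q(I-\Pi)$. Starting from $xx^*$, the final trace is thus at most

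$$r^2+\mathrm{Tr}(\Pi Q)+q\,\mathrm{Tr}\,Q .$$

Replacing $x$ by the marked vector changes this trace by $o(1)$, because the weighting matrix of the combined chain is at most $I$. Letting $N\to\infty$, then $r\to0$ and $q\to q_{\ell-1}$, proves (26).

*Closing the ring:* The factor in (26) is the ratio of consecutive terms of the sequence $\gamma^\ell\binom{p-1}\ell$, and it decreases with $\ell$. The largest term is at least $(1+\gamma)^{p-1}/p$. Iterating (26) from the last index at which it occurs gives

$$q_{p-1}\le p\,(1+1/\gamma)^{-(p-1)} .$$

For $4/3\le\epsilon<2$, choose $p=\lfloor2/(2-\epsilon)\rfloor-1$, so that $\epsilon-\epsilon_p\ge p^{-2}$. Take a chain of level $p-1$ with output trace $q$, and append one node of gain $p^{-2}$ along each coordinate. By (25), these nodes together multiply the trace by at most $1-p^{-2}$.

The resulting chain is stable and has loop gain at most $\epsilon$. Its sum in (13) is at most $p^2q$, so Lemma 1 gives

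$$\Delta^G(\epsilon)\ge p^{-3}(1+1/\gamma)^{p-1}. \tag{27}$$

Bounds (20) and (27), together with the monotonicity of $\Delta^G$ in $\epsilon$, prove part 4) of Theorem 2.

## References

[1] C. G. Lopes and A. H. Sayed, "Incremental adaptive strategies over distributed networks," *IEEE Trans. Signal Process.*, vol. 55, no. 8, pp. 4064–4077, 2007.

[2] F. S. Cattivelli and A. H. Sayed, "Analysis of spatial and incremental LMS processing for distributed estimation," *IEEE Trans. Signal Process.*, vol. 59, no. 4, 2011.

[3] X. Zhao and A. H. Sayed, "Performance limits for distributed estimation over LMS adaptive networks," *IEEE Trans. Signal Process.*, vol. 60, no. 10, 2012.

[4] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, no. 4–5, 2014.

[5] P. Oswald and W. Zhou, "Random reordering in SOR-type methods," arXiv:1510.04727, 2015.

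[6] R. Yu and J. Diakonikolas, "Tight convergence bounds for the classical Kaczmarz method," arXiv:2609.32034, 2026.

[7] B. Recht and C. Ré, "Toward a noncommutative arithmetic-geometric mean inequality: Conjectures, case-studies, and consequences," in *Proc. Conf. Learning Theory*, 2012.

[8] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[9] V. P. Potapov, "The multiplicative structure of J-contractive matrix functions," *Amer. Math. Soc. Transl.*, ser. 2, vol. 15, 1960.

[10] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, vol. 92, 2015.

[11] R. O'Donnell and R. Venkateswaran, "The quantum union bound made easy," in *Proc. Symp. Simplicity in Algorithms*, 2022.

[12] D. A. Herrero, "Normal limits of nilpotent operators," *Indiana Univ. Math. J.*, vol. 23, 1974.

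[13] C. Jung, M. Müller, and I. Rotter, "Phase transitions in open quantum systems," *Phys. Rev. E*, vol. 60, 1999.
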